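# A Comparison-Based Proof of the Normal Approximation for Paired Randomization Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Lee (2024) test for a time-varying treatment effect in matched pairs by taking the largest of $L$ standardized score statistics. Their main theorem approximates the null distribution of this maximum by a multivariate normal probability, provided that treatment is randomized and no single pair dominates any statistic. Their proof invokes the multivariate Lindeberg–Feller theorem. In this article, we give a three-step proof that uses no limit theorem, characteristic function, or Taylor remainder. It rests on the inequality $\cosh t\le e^{t^2/2}$. If no pair contributes more than a fraction $\delta$ of the variance of any statistic, the proof bounds the error by $(3L+2)(L^2\delta)^{1/8}$, even when the correlation matrix is singular. With one more elementary inequality, the same steps prove the normal approximation in their sensitivity analysis, for fixed $L$ and fixed bias parameter as $\delta\to0$.

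## 1 Introduction

### 1.1 Motivating Example

Lee and Lee (2024) studied social engagement and survival in 1,474 matched pairs from the Korean Longitudinal Study of Aging. They computed a score statistic at each of seven follow-up times and based their overall test on the largest standardized value. Its exact null distribution involves $2^{1474}$ treatment assignments, so their $p$-values come from a normal approximation. Their Theorem 1 justifies this approximation, and their Theorem 2 extends it to sensitivity analysis.

A single pair already shows why the approximation works. Let $V$ be a fair random sign, let $g$ be standard normal with density $\phi$, and let $a$ be the pair's score difference. Adding independent standard normal noise to $aV$ gives the density
$$
\begin{aligned}
E\,\phi(y-aV)&=\phi(y)\,e^{-a^2/2}\cosh(ay)\\
&\le\phi(y)\,e^{-a^2/2}\,E\,e^{ayg}
=E\big[e^{a^2(g^2-1)/2}\,\phi(y-ag)\big].
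\end{aligned}
$$
Thus a sign can be replaced by a normal variable at the price of a weight whose logarithm has mean zero. Over many pairs with small score differences, the product of the weights is close to one. The comparison is one-sided, but upper bounds for an event and for its complement together give a two-sided approximation.

### 1.2 Our Contribution

Lee and Lee (2024) verify Lindeberg's condition and then cite the central limit theorem in Fabian and Hannan (1985, p. 164), which does the work of the proof. There are two standard ways to supply that work.

The Fourier argument estimates a product of cosines and applies Lévy's continuity theorem. Compactness and the portmanteau theorem then handle correlation matrices and thresholds that change with the sample size. This argument is short once the theory of weak convergence has been developed.

The replacement argument of Lindeberg (1922), revived by Trotter (1959) and presented concisely by Chin (2021), is the simplest self-contained route we know. It constructs smooth approximations to an indicator, bounds their third derivatives, and adds up a Taylor remainder for each summand. Chin (2024) avoids both characteristic functions and Taylor expansions by working with the 2-Wasserstein metric.

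In this article, we replace the signs one at a time, as Lindeberg did, but arrange that each replacement can only increase an expectation. There is then no cutoff function to construct, no derivative to bound, and no remainder to sum. The only tools are $\cosh t\le e^{t^2/2}$, two normal integrals, and the inequalities of Jensen and Markov. The proof is the same in every dimension, and it gives uniformity in the threshold and the correlation matrix with no further argument. These savings are possible because the summands take only two values; we do not reprove the general central limit theorem.

Several ingredients are borrowed. The bound on $\cosh$ is the one underlying Hoeffding's (1963) inequality. Conditional use of such bounds to pass to normal variables is standard for quadratic forms; see Rudelson and Vershynin (2013). Adding and removing normal noise is also classical; see Pollard (2002, Chapter 10). Bobkov and Götze (2024) relate bounds on moment generating functions to one-sided density comparisons, with local limit theorems as an input.

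The closest work we know is Zhilova (2026, Lemma 2.6), who compares the density of a smoothed sum of signed vectors pointwise with a normal density. That comparison uses Fourier analysis and supplies one side of a much sharper approximation, with the other side coming from a Wasserstein bound. We are not aware of an earlier proof based on the weighted comparison above.

## 2 Notation and Review

### 2.1 Notation: Time-Specific Scores in Matched Pairs

We adopt the setting of Lee and Lee (2024). Each of $I$ pairs has one treated unit and one control. Put $V_i=1$ if the first unit of pair $i$ is treated and $V_i=-1$ otherwise. Unit $ij$ has potential survival times $s_{1ij}$ and $s_{0ij}$ and a censoring time that does not depend on treatment. All probabilities are conditional on these quantities, the covariates, and the pairing.

For given times $\tau_1,\dots,\tau_L$, the null hypothesis is
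$$
H_0^*:\ \min(s_{0ij},\tau_l)=\min(s_{1ij},\tau_l)\quad\text{for all } i,j,l.
$$
Let $q_{ij}(\tau)$ be the leave-one-out pseudo-observation of the pooled Kaplan–Meier estimate of surviving at least until $\tau$, and write $d_{il}=q_{i1}(\tau_l)-q_{i2}(\tau_l)$. The scores at $\tau_l$ depend only on the censoring times and the survival times truncated at $\tau_l$. Hence the $d_{il}$ are constants under $H_0^*$, and we use nothing else about them.

Define
$$
T_l=\sum_{i=1}^I d_{il}V_i,\qquad
\sigma_l^2=\sum_{i=1}^I d_{il}^2,\qquad
M=\max_{1\le l\le L}\frac{T_l}{\sigma_l},\qquad
\delta=\max_{i,l}\frac{d_{il}^2}{\sigma_l^2}.
$$
As the definition of $M$ requires, every $\sigma_l$ is assumed positive. The regularity condition of Lee and Lee is
$$
\delta\to0\quad\text{as } I\to\infty. \tag{1}
$$

Under randomization, the $V_i$ are independent fair signs. The $T_l$ then have correlation matrix $\rho$ with entries $\rho_{kl}=\sum_i d_{ik}d_{il}/(\sigma_k\sigma_l)$. We write $\Phi_\rho$ for the distribution function of the possibly singular normal law $\mathcal N(0,\rho)$.

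### 2.2 Sensitivity Analysis

In the model of Rosenbaum (1987), hidden bias can change the odds of treatment within a pair by a factor of at most $\Gamma\ge1$, and $\Gamma=1$ is randomization. Let $B_1,\dots,B_I$ be independent signs with $\Pr(B_i=1)=\Gamma/(1+\Gamma)$, so that their mean is $\theta=(\Gamma-1)/(\Gamma+1)$. The sensitivity analysis of Lee and Lee uses
$$
T_l^+=\sum_{i=1}^I|d_{il}|B_i,\qquad M^+=\max_{1\le l\le L}\frac{T_l^+}{\sigma_l}.
$$
The means, standard deviations, and correlations of the $T_l^+$ are
$$
\mu_l^+=\theta\sum_i|d_{il}|,\qquad
\sigma_l^+=\sqrt{1-\theta^2}\,\sigma_l,\qquad
\rho_{kl}^+=\frac{\sum_i|d_{ik}d_{il}|}{\sigma_k\sigma_l}.
$$
Lee and Lee specify the $T_l^+$ by their marginal laws and covariances. With independent pairs, those covariances force the nonzero terms from any one pair to be perfectly correlated. This is why the same $B_i$ appears for every $l$.

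## 3 Method

### 3.1 Normal Approximation under Randomization

We first state Theorem 1 of Lee and Lee (2024), together with the error bound that our proof supplies.

**Theorem 1.** *Suppose that $H_0^*$ holds and $\Gamma=1$. Then, for every $I$ and $L$,*
$$
\sup_{m\in\mathbb R}\Big|\Pr(M\ge m)-\{1-\Phi_\rho(m,\dots,m)\}\Big|\le(3L+2)(L^2\delta)^{1/8}.
$$
*In particular, if $L$ is fixed and (1) holds, the left side tends to zero.*

Because the bound is uniform in $m$, it applies at the observed value of $M$. The matrix $\rho$ need not be invertible or converge as $I\to\infty$.

The proof is in Appendix A.1. Its first step applies the comparison of Section 1.1 to all the pairs. The second shows that the resulting weight is close to one, and the third removes the added noise.

### 3.2 Normal Approximation under Hidden Bias

Next we state the approximation in Theorem 2 of Lee and Lee (2024).

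**Theorem 2.** *Fix $L$ and $\Gamma>1$, and suppose that $H_0^*$ and (1) hold. Then, as $I\to\infty$,*
$$
\sup_{m\in\mathbb R}\left|\Pr(M^+\ge m)-\left\{1-\Phi_{\rho^+}\!\left(\frac{m\sigma_1-\mu_1^+}{\sigma_1^+},\dots,\frac{m\sigma_L-\mu_L^+}{\sigma_L^+}\right)\right\}\right|\to0.
$$

The moment generating function of a standardized biased sign is not bounded by $e^{t^2/2}$. It is, however, bounded by that of a standard normal variable plus a rare jump of arbitrarily small variance. Appendix A.2 verifies this and repeats the three steps.

Before their theorem, Lee and Lee also assert that $\Pr(M\ge m)\le\Pr(M^+\ge m)$ under every allowed bias. We neither use nor prove that separate assertion. It can fail for general score arrays: with one pair and $(d_{11},d_{12})=(1,-1)$, we always have $M=1$, whereas $\Pr(M^+\ge1)=\Gamma/(1+\Gamma)$.

## 4 Discussion

We have derived the normal approximation for the overall test from a one-sided comparison of moment generating functions. Beyond its brevity, the argument has two useful features. First, it requires no nondegeneracy, so the chosen times may be arbitrarily close together. Second, it covers the related tests of Lee and Lee (2024): the case $L=1$ gives their time-specific approximation, and subsets of the times give those used in closed testing. Their design sensitivity formulas concern limits of sample averages and are not treated here.

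Two directions remain. First, we chose the constants to keep the proof short, and the bound in Theorem 1 is uninformative at the sample size of Section 1.1. Far better rates are known (Zhilova, 2026), and it would be interesting to see how closely the weighted comparison can approach them. Second, the comparison uses a quadratic polynomial that vanishes at both values of a sign. Matched sets with several controls would require a substitute for this polynomial.

## References

Bobkov, S. G. and Götze, F. (2024). Central limit theorem for Rényi divergence of infinite order. arXiv:2402.02259.

Chin, C. W. (2021). A short and elementary proof of the central limit theorem by individual swapping. arXiv:2106.00871.

Chin, C. W. (2024). A proof of the central limit theorem using the 2-Wasserstein metric. arXiv:2402.17085.

Fabian, V. and Hannan, J. (1985). *Introduction to Probability and Mathematical Statistics*. Wiley.

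Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Lee, S. and Lee, K. (2024). A randomization-based method for evaluating time-varying treatment effects. arXiv:2412.09697.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika*, 74:13–26.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Trotter, H. F. (1959). An elementary proof of the central limit theorem. *Archiv der Mathematik*, 10:226–234.

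Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.

## Appendix A Technical Proofs

For a standard normal $g$, we use $Ee^{tg}=e^{t^2/2}$ for all $t$, and $Ee^{tg^2}=(1-2t)^{-1/2}$ for $t<1/2$. The inequality $\cosh t\le e^{t^2/2}$ holds term by term, since $(2k)!\ge2^kk!$. The norm $\|\cdot\|$ is Euclidean.

### A.1 Proof of Theorem 1

Put $a_i=(d_{i1}/\sigma_1,\dots,d_{iL}/\sigma_L)^T$, so that
$$
\sum_i\|a_i\|^2=L,\qquad\max_i\|a_i\|^2\le L\delta. \tag{2}
$$
Let $\eta=(L^2\delta)^{1/8}$. We may assume $\eta<1/5$, since otherwise the claimed bound is at least one.

Take standard normal variables $g_1,\dots,g_I$ and a normal vector $N\in\mathbb R^L$ with density $\varphi(y)\propto\exp\{-\|y\|^2/(2\eta^3)\}$, independent of each other and of the $V_i$. With $r_i=\|a_i\|^2/(2\eta^3)$, define
$$
X=\sum_i a_iV_i,\qquad G=\sum_i a_ig_i,\qquad W=\exp\Big\{\sum_i r_i(g_i^2-1)\Big\}.
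$$
Then $M=\max_lX_l$ and $G\sim\mathcal N(0,\rho)$.

*Step 1: Comparison.* For $y\in\mathbb R^L$, consider
$$
F_y(v_1,\dots,v_I)=\varphi\Big(y-\sum_i a_iv_i\Big)\exp\Big\{\sum_i r_i(v_i^2-1)\Big\}.
$$
The terms in $v_i^2$ cancel in the exponent. As a function of any one $v_i$, therefore, $F_y$ has the form $Ce^{tv_i}$ with $C>0$. Since $Ee^{tV_i}=\cosh t\le Ee^{tg_i}$, replacing each $V_i$ by $g_i$ in turn can only increase the expectation of $F_y$. As $V_i^2=1$, this says that
$$
E\,\varphi(y-X)\le E\{W\varphi(y-G)\}.
$$
Integrating over $y$ in a Borel set $A$ gives
$$
\Pr(X+N\in A)\le E\big[W\,\mathbf 1\{G+N\in A\}\big]\le\Pr(G+N\in A)+E|W-1|. \tag{3}
$$

*Step 2: The weight.* By (2), $\sum_i16r_i^2\le4L^2\delta/\eta^6=4\eta^2<1/2$. In particular, $4r_i<1$ for each $i$. Using $e^{4r_i}\ge1+4r_i$, we get
$$
EW^2=\prod_i\{e^{4r_i}(1-4r_i)\}^{-1/2}\le\prod_i(1-16r_i^2)^{-1/2}\le(1-4\eta^2)^{-1/2}\le1+4\eta^2.
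$$
Jensen's inequality gives $EW\ge1$. Hence $E(W-1)^2\le EW^2-1\le4\eta^2$, and so $E|W-1|\le2\eta$.

*Step 3: Removing the noise.* Fix $x\in\mathbb R^L$, and let $h(y)$ be either $\max_l(y_l-x_l)$ or its negative. In both cases $|h(y)-h(y')|\le\|y-y'\|$. Markov's inequality gives $\Pr(\|N\|>\eta)\le E\|N\|^2/\eta^2=L\eta$. Together with (3), this yields
$$
\begin{aligned}
\Pr\{h(X)\ge0\}
&\le\Pr\{h(X+N)\ge-\eta\}+L\eta\\
&\le\Pr\{h(G+N)\ge-\eta\}+(L+2)\eta\\
&\le\Pr\{h(G)\ge-2\eta\}+(2L+2)\eta\\
&\le\Pr\{h(G)>0\}+(3L+2)\eta.
\end{aligned} \tag{4}
$$
For the last line, the event $-2\eta\le h(G)\le0$ requires one of the $L$ standard normal coordinates of $G$ to lie in a specified interval of length $2\eta$. Its probability is thus at most $2L\eta/\sqrt{2\pi}\le L\eta$.

Now take $x=(m,\dots,m)$. The two choices of $h$ give
$$
\Pr(M\ge m)\le1-\Phi_\rho(x)+(3L+2)\eta,\qquad
\Pr(M<m)\le\Phi_\rho(x)+(3L+2)\eta.
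$$
These are the two sides of the claimed bound. $\square$

### A.2 Proof of Theorem 2

Now put $a_i=(|d_{i1}|/\sigma_1,\dots,|d_{iL}|/\sigma_L)^T$, for which (2) still holds. Fix any $\eta>0$, and define $g_i$, $N$, $\varphi$, $r_i$, and $G$ as before, so that $G\sim\mathcal N(0,\rho^+)$. Write
$$
b=\sqrt\Gamma,\qquad\xi_i=\frac{B_i-\theta}{\sqrt{1-\theta^2}},\qquad X=\sum_ia_i\xi_i.
$$
Then $X_l=(T_l^+-\mu_l^+)/\sigma_l^+$. Each $\xi_i$ has mean zero and variance one, and its two values are the roots of $Q(v)=(v-1/b)(v+b)$.

Fix an integer $n\ge2$ so large that $\nu=2\Gamma/n$ satisfies
$$
\nu\le\eta^3,\qquad\exp(\nu L/\eta^3)<1+\eta^2. \tag{5}
$$
Independently of each other and of everything else, let the variables $\chi_i$ equal $bn$ and $-bn$ with probability $n^{-3}$ each, and zero otherwise. They have mean zero and variance $\nu$. Put $\zeta_i=g_i+\chi_i$.

For $s\ge0$, we have $\sum_{k\ge3}s^k/k!\le e^s-1-s\le2(\cosh s-1)$. Since $|\xi_i|\le b$, it follows that for every real $t$,
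$$
\begin{aligned}
Ee^{t\xi_i}&\le1+\frac{t^2}2+n^{-3}\sum_{k\ge3}\frac{|bnt|^k}{k!}\\
&\le e^{t^2/2}\big[1+2n^{-3}\{\cosh(bnt)-1\}\big]=Ee^{t\zeta_i}.
\end{aligned} \tag{6}
$$

*Step 1: Comparison.* In the definition of $F_y$, replace $v_i^2-1$ by $Q(v_i)$. The squares still cancel, and $Q(\xi_i)=0$. Replacing each $\xi_i$ by $\zeta_i$ using (6), and then integrating, gives
$$
\Pr(X+N\in A)\le\Pr(G+N'\in A)+E|W-1|,
$$
where now $N'=N+\sum_ia_i\chi_i$ and $W=\exp\{\sum_ir_iQ(\zeta_i)\}$.

*Step 2: The weight.* The variable $Q(\zeta_1)$ has mean $\nu$, and its law does not depend on $I$. Its moment generating function is finite near zero, because $\zeta_1$ is a normal variable plus a bounded one. Hence $\log Ee^{tQ(\zeta_1)}=t\{\nu+o(1)\}$ as $t\to0$.

By (1) and (2), $\max_ir_i\to0$ and $\sum_i2r_i=L/\eta^3$. Therefore $EW^2\to\exp(\nu L/\eta^3)$. Jensen's inequality again gives $EW\ge1$, so (5) implies $E|W-1|\le\eta$ for all large $I$.

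*Step 3: Removing the noise.* We have $E\|N'\|^2=L(\eta^3+\nu)\le2L\eta^3$, so $\Pr(\|N'\|>\eta)\le2L\eta$. The chain (4), with $G+N'$ in place of $G+N$, now gives
$$
\Pr\{h(X)\ge0\}\le\Pr\{h(G)>0\}+(4L+1)\eta
$$
for all large $I$, simultaneously for every $x$ and both choices of $h$.

Take $x_l=(m\sigma_l-\mu_l^+)/\sigma_l^+$, so that $M^+\ge m$ exactly when $\max_l(X_l-x_l)\ge0$. As in Appendix A.1, the two choices of $h$ show that the supremum in Theorem 2 is at most $(4L+1)\eta$ for all large $I$. Since $\eta>0$ was arbitrary, it tends to zero. $\square$
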